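# How Much Can Adaptive Data Acquisition Save? A Logarithmic Law for Segmentation Trees with Few Tastes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Leng (2025) learn personalized recommendation sets by growing a tree of user segments while choosing adaptively which cards to show. We determine how much data this task needs when the segments share a few tastes. Preferences are constant on the $\ell$ leaves of an unknown tree over $p\ge\ell^2$ binary user features, and they span a subspace of bounded dimension in $\mathbb R^d$. Exploration cards range over the unit ball, the user distribution is known, and the slate capacity does not bind. The platform must serve a fixed fraction of users correctly with fixed confidence. Let $V=\ell\log p$, and let $\gamma$ be the difference between the tolerance and precision levels, both at most $1/20$. With Gaussian rewards, the minimax number of impressions over all target sets and user distributions has order
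$$\frac{d^2+V}{\gamma^2}+\frac{d^2}{\gamma^4}\log\Big(1+\frac{\gamma^2V}{d}\Big),$$
with no hidden logarithms. We also find the order for every number of prescheduled epochs. Adaptivity saves only a constant factor while $V\le d/\gamma^2$, and it never saves more than order $d$. With binary rewards, the order is $(d^2+dV)/\gamma^2$ with or without adaptivity. The lower bounds use only two tastes.

**Keywords:** pure exploration • transductive learning • segmentation trees • adaptivity • minimax lower bounds

## 1. Introduction

A short-form video platform that wants to personalize its recommendations has two things to learn: which tastes exist, and which users hold them. Cao and Leng (2025) address both with their adaptive acquisition tree (AAT). It runs a linear bandit experiment in each user bin and splits a bin when the residual variance, or *empirical impurity*, is too large. In their experiments, AAT compares favorably with a tree fitted to uniformly sampled cards. Their guarantee for all users multiplies the cost of one experiment by a bound on the number of bins. They match it to a lower bound only for homogeneous users.

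Two considerations suggest that much less data could suffice.

First, a large tree may describe only a few tastes. The experiments of Cao and Leng use five, on clusters whose boundaries need not align with any feature. Running a separate experiment in each leaf learns the same tastes many times.

Second, adaptive acquisition could help to find the tree itself. With two tastes, a card aligned with their difference carries $d$ times the squared signal of a random card, where $d$ is the card dimension. One might therefore expect the costs of learning the tastes and the tree to add.

The difficulty is that each task is cheap only after the other has been solved. We determine the cost of this circularity up to constant factors. Our results hold in the setting of the abstract, which Section 3.1 states formally.

I. We find the minimax sample complexity for Gaussian rewards and every number of epochs (Theorem 1). With unrestricted adaptivity, it first grows linearly in the tree complexity $V$, then logarithmically, and then linearly again with a slope $d$ times smaller.

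II. We give an algorithm that attains this rate. It uses the second moment of the rewards, which AAT consults when splitting bins, to choose the cards. We make no claim of computational efficiency.

III. We show that the gain depends on the type of feedback. With binary rewards such as clicks, no adaptive policy improves on nonadaptive sampling by more than a constant factor in the worst case.

Section 2 discusses earlier work, and Section 3 presents the model and the main theorem. Sections 4 and 5 give the upper and lower bounds. Section 6 concludes. The supporting propositions are proved in the appendices.

## 2. Literature Review

### 2.1. Linear Bandits and Segmentation

Pure exploration with one preference vector is studied by Soare et al. (2014) and, in the transductive case, by Fiez et al. (2019). Maiti et al. (2026) compare adaptive and fixed designs for one preference vector. Our term $d^2/\gamma^2$ is the familiar cost of that problem on the ball (see Shamir 2015).

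Clustering of bandits (Gentile et al. 2014) and multitask pure exploration (Du et al. 2023) share information across users or tasks whose identities are observed. In our problem, the leaf of an arriving user is unknown. Aouad et al. (2023) fit segmentation trees to a given data set.

Lower bounds that multiply the number of actions by the complexity of a model class are known for general contextual bandits (Agarwal et al. 2012). They do not cover populations with two tastes, where a single card distinguishes the tastes everywhere. Theorem 1 shows that a product bound can fail for such populations and determines when it does.

### 2.2. Learning from Second Moments

Squared responses are a standard way to find a shared subspace from passive data (Yi et al. 2014, Tripuraneni et al. 2021). The closest adaptive results concern bandits whose mean reward is quadratic. Lattimore and Hao (2021), Huang et al. (2021), and Rajaraman et al. (2024) show that finding a good direction there takes about $d^2$ samples, up to logarithmic factors. These models have no user features.

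The first stage of our algorithm is the noisy power method (Hardt and Price 2014), which Huang et al. apply to bandits. We stop it early, possibly while its cards are still nearly orthogonal to every taste.

Our lower bound uses several known ideas. Simchowitz et al. (2018) prove geometric limits on progress for matrix–vector queries, and Rajaraman et al. use recursions for information. We obtain our recursion from the inequality of Han (1978) and the information bound of Russo and Zou (2016). The argument that hides the tree is a form of soft covering (Han and Verdú 1993), related to the all-or-nothing phenomenon in sparse regression (Reeves et al. 2019). Here it must withstand cards that depend on the current user and on past rewards. To our knowledge, the rates in Theorem 1 are new.

## 3. Model

### 3.1. Problem Setup

Users $U_1,U_2,\dots$ arrive independently from a known distribution $\mathcal D$ on $\{\pm1\}^p$. After seeing $U_t$, the platform shows a card $X_t$ from the Euclidean unit ball of $\mathbb R^d$. It observes a reward $R_t$ with conditional mean $X_t^\top\theta(U_t)$. We consider two kinds of feedback:

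- *View time*: $R_t$ is Gaussian with variance one.
- *Clicks*: $R_t\in\{\pm1\}$.

Recommendations come from a finite target set $\mathcal Z$ in the unit ball. The gap of card $z$ for user $u$ is $\Delta(z;u)=\max_{z'\in\mathcal Z}(z'-z)^\top\theta(u)$. Fix levels $0\le\varepsilon^L<\varepsilon^H\le1/20$, and put $\gamma=\varepsilon^H-\varepsilon^L$.

**Definition 1** (Optimal Set; Cao and Leng 2025)**.** A set $S\subseteq\mathcal Z$ is $(K,\varepsilon^H,\varepsilon^L)$-optimal for $u$ if $1\le|S|\le K$ and
$$\{z:\Delta(z;u)\le\varepsilon^L\}\subseteq S\subseteq\{z:\Delta(z;u)\le\varepsilon^H\}.$$

**Assumption 1** (Few Tastes)**.** *The following hold for known $\ell,r\ge2$.*

I. *The map $\theta$ is constant on each leaf of a binary tree with at most $\ell$ leaves. Each internal node tests one feature.*

II. *The vectors $\theta(u)$ have norm at most one and span a subspace of dimension at most $r$.*

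III. *Every user has at most $K$ cards with gap at most $\varepsilon^H$.*

The dimension condition holds whenever there are at most $r$ tastes. Part III says that the capacity does not bind. We write $V=\ell\log p$, because the number of tree partitions is at most $(4p)^\ell$. Logarithms are natural.

A *$B$-epoch policy* divides $n$ impressions into $B$ consecutive blocks, whose lengths are fixed in advance and may be zero. A card may depend on a random seed, on all users seen so far, and on the rewards of earlier epochs. Thus $B=1$ means nonadaptive acquisition. We write $B=\infty$ when a card may depend on all past rewards. At the end, the policy outputs a set $S(u)$ for each $u$.

**Definition 2** (Sample Complexity)**.** Fix $\alpha,\delta\in(0,1/10]$. A policy *succeeds* if, for every $\theta$ satisfying Assumption 1, with probability at least $1-\delta$ its sets are optimal for a $\mathcal D$-fraction at least $1-\alpha$ of users. Let $N_B$ be the least $n$ such that every $(\mathcal D,\mathcal Z,K)$ admits a successful $B$-epoch policy with $n$ impressions.

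### 3.2. Minimax Sample Complexity

Define
$$\Phi_B(y)=B\big[(1+y)^{1/B}-1\big],\qquad \Phi_\infty(y)=\log(1+y).$$
Each $\Phi_B$ is increasing and concave, and $\log(1+y)\le\Phi_B(y)\le y$.

**Theorem 1** (Minimax Sample Complexity)**.** *Let $d\ge2$, $p\ge\ell^2$, and $1\le B\le\infty$. The following hold up to factors that depend only on $(r,\alpha,\delta)$.*

I. *With view-time feedback,*
$$N_B\asymp\frac{d^2+V}{\gamma^2}+\frac{d^2}{\gamma^4}\,\Phi_B\Big(\frac{\gamma^2V}{d}\Big).$$

II. *With click feedback, $N_B\asymp(d^2+dV)/\gamma^2$.*

*The lower bounds have universal constants and hold for uniformly distributed users with two tastes.*

For view times and $B=\infty$, there are three regimes.

| Tree complexity | Order of $N_\infty$ |
|---|---|
| $V\le d/\gamma^2$ | $(d^2+dV)/\gamma^2$ |
| $d/\gamma^2\le V\le d^2\log d/\gamma^2$ | $(d^2/\gamma^4)\log(1+\gamma^2V/d)$ |
| $V\ge d^2\log d/\gamma^2$ | $V/\gamma^2$ |

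We draw three consequences, writing $y=\gamma^2V/d$.

1. *Value of adaptivity.* With view times, $N_1/N_\infty\asymp\min\{d,\ y/\log(1+y)\}$. The additive cost $(d^2+V)/\gamma^2$ is unattainable when $d\ll V\ll d^2\log d/\gamma^2$.

2. *Number of epochs.* For $2\le y\le d$, two epochs need order $d^{3/2}V^{1/2}/\gamma^3$ impressions. In this range, order $\log y$ epochs are necessary and sufficient to match full adaptivity.

3. *Room for improving AAT.* Condition 1 of Cao and Leng budgets order $\rho\log|\hat{\mathcal Z}|/\gamma^2$ impressions per bin at accuracy $\gamma$. Here $\hat{\mathcal Z}$ is the active set and $\rho$ is its design value. When $\rho$ and $\log|\hat{\mathcal Z}|$ have order $d$, this totals $\ell d^2/\gamma^2$ even if no split is wasted. Theorem 1 gives the best worst-case replacement for this budget when tastes are shared and a fraction $\alpha$ of users may be missed.

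## 4. Algorithm: Impurity-Guided Acquisition

Throughout this section, we may assume that $r\le d$. Matrix norms are operator norms, and $\|\cdot\|_{\mathcal D}$ is the $L^2(\mathcal D)$ norm. The letter $C$ denotes constants that depend only on $(r,\alpha,\delta)$.

### 4.1. Key Components

**4.1.1. Finding Informative Cards.** Let $\Sigma=\mathbb E[\theta(U)\theta(U)^\top]$. With view times, card $x$ has $\mathbb E R^2-1=x^\top\Sigma x$, which is an uncentered form of impurity. Its gradient can be estimated without knowing the tree.

For a unit vector $x$, show the card $(x+\xi)/2$, where $\xi$ is uniform on $\{\pm d^{-1/2}\}^d$. Odd moments of $\xi$ vanish and $\mathbb E\xi\xi^\top=I/d$, so
$$\mathbb E[2dR^2\xi]=\Sigma x.\tag{1}$$

Let $A_0$ be an orthonormal basis for the columns of a standard Gaussian $d\times r$ matrix. Given $A_j$, estimate each column of $\Sigma A_j$ by averaging $2dR^2\xi$ over $n_{\rm pow}$ impressions. Let $A_{j+1}$ have $r$ orthonormal columns whose span contains these estimates.

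For the analysis, fix $\lambda\in(0,1]$. Choose $r$ orthonormal eigenvectors $F=(F_1,F_2)$ of $\Sigma$ whose span contains its range. The block $F_1$ holds those with eigenvalue at least $\lambda$.

**Proposition 1** (Partial Alignment)**.** *Suppose that $F_1$ is nonempty, $\kappa\ge1$, and $0\le J\le\lceil\log d\rceil$. There is a constant $C_1=C_1(r,\delta)\ge1$ with the following property. If $n_{\rm pow}\ge C_1\kappa d^2/\lambda^2$, then with probability at least $1-\delta/2$, some matrix $Y$ with columns in the span of $A_J$ satisfies*
$$F_1^\top Y=I,\qquad\|F_2^\top Y\|\le1,\qquad\|Y\|\le\omega:=C_1\big(1+\sqrt{d\kappa^{-J}}\big).$$

The norm of $Y$ bounds how much errors grow when preferences are reconstructed from responses to the cards in $A_J$. Each epoch divides the squared bound by about $\kappa$, until it is constant.

**4.1.2. Fitting the Tree.** For a fixed card $x$, the function $g(u)=x^\top\theta(u)$ belongs to the class $\mathcal G$ of trees with at most $\ell$ leaves and values in $[-1,1]$.

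**Proposition 2** (Tree Regression)**.** *Let $s\in(0,1]$. Let $\hat g$ minimize squared error over a maximal $s$-separated subset of $(\mathcal G,\|\cdot\|_{\mathcal D})$. With either feedback, $CV/s^2$ impressions of $x$ ensure that $\|\hat g-g\|_{\mathcal D}\le8s$ with probability at least $1-\delta/(4r)$.*

This is a standard local entropy bound (Birgé 1983). Appendix A includes a proof for completeness.

### 4.2. Algorithm

Set $\epsilon=\sqrt\alpha\,\gamma/4$, $\lambda=\epsilon^2/(36r)$, and $s=\epsilon/(24\sqrt r\,\omega)$.

**Algorithm 1** (Inputs $J$ and $\kappa$)

1. In the first $J$ epochs, compute $A_1,\dots,A_J$ with $n_{\rm pow}=\lceil C_1\kappa d^2/\lambda^2\rceil$.
2. In the last epoch, show each column of $A_J$ as often as Proposition 2 requires. Also show $n_{\rm iso}=\lceil72rd^2/(\delta\epsilon^2)\rceil$ independent cards $\xi_t$, uniform on $\{\pm d^{-1/2}\}^d$.
3. Fit a tree $\hat g_i$ to the responses to column $i$. Let $(\phi_k)$ be an orthonormal basis for the span of $\hat g_1,\dots,\hat g_r$ in $L^2(\mathcal D)$.
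4. From the impressions of the cards $\xi_t$ in step 2, compute
$$\hat\theta(u)=\sum_k\phi_k(u)\,\frac d{n_{\rm iso}}\sum_tR_t\,\phi_k(U_t)\,\xi_t.$$
5. For each user, output the cards whose gap under $\hat\theta(u)$ is at most $\varepsilon^L+\gamma/2$.

### 4.3. Sample Complexity

**Theorem 2** (Upper Bound)**.** *Let $p\ge2$, $\kappa\ge1$, and $0\le J\le\lceil\log d\rceil$. With view times, Algorithm 1 succeeds using $J+1$ epochs and at most*
$$C\Big(\frac{J\kappa d^2}{\gamma^4}+\frac{d^2+V+dV\kappa^{-J}}{\gamma^2}\Big)\tag{2}$$
*impressions. With clicks, the same holds for $J=0$.*

**Proof.** The count follows from the parameter choices. Let $\bar\theta$ be the coordinatewise projection of $\theta$ on the span of the $\hat g_i$.

If $F_1$ is empty, then $\|\theta-\bar\theta\|_{\mathcal D}\le\sqrt{r\lambda}\le2\epsilon/3$. Otherwise, work on the events of Propositions 1 and 2, which hold together with probability at least $1-3\delta/4$. Write $Y=A_JT$ and $g=A_J^\top\theta$. Then $\|T\|=\|Y\|$, and $\mathcal D$-almost surely,
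$$T^\top g=F_1^\top\theta+(F_2^\top Y)^\top F_2^\top\theta.$$
It follows that
$$\|\theta-\bar\theta\|_{\mathcal D}\le\|\theta-F_1T^\top\hat g\|_{\mathcal D}\le2\sqrt{r\lambda}+8s\sqrt r\,\omega=2\epsilon/3.$$

Given the fitted trees, each coefficient in step 4 is unbiased for the corresponding coefficient of $\bar\theta$. Its mean squared error is at most $2d^2/n_{\rm iso}$, because $\mathbb E[R_t^2\mid U_t,\xi_t]\le2$. By Markov's inequality, $\|\hat\theta-\bar\theta\|_{\mathcal D}\le\epsilon/3$ except with probability $\delta/4$.

Hence $\|\hat\theta-\theta\|_{\mathcal D}\le\epsilon$ with probability at least $1-\delta$. In that case, a fraction at least $1-\alpha$ of users have $\|\hat\theta(u)-\theta(u)\|\le\gamma/4$. Their gaps are estimated within $\gamma/2$, so step 5 gives both inclusions of Definition 1. Assumption 1(III) gives the size bound. ∎

**Proof of the upper bounds in Theorem 1.** Let $y=\gamma^2V/d$. For clicks, or when $y\le3$, take $J=0$. In the latter case, use $y\le3\Phi_B(y)$.

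Otherwise, set
$$B'=\min\{B,\lfloor\log(1+y)\rfloor\},\quad\kappa=(1+y)^{1/B'}\ge e,\quad J=\min\{B'-1,\lceil\log d\rceil\}.$$
Either $y\kappa^{-J}\le\kappa$ or $d\kappa^{-J}\le1$. So (2) is at most $C[(d^2+V)/\gamma^2+B'\kappa d^2/\gamma^4]$. If $B'=B$, then $B'\kappa\le2B(\kappa-1)=2\Phi_B(y)$. If $B'<B$, then $\kappa\le e^2$ and $B'\kappa\le e^2\log(1+y)\le e^2\Phi_B(y)$. ∎

## 5. Lower Bound

We compare the real platform with a fictitious one on which user features are unrelated to tastes. On the fictitious platform, the cards can improve only at a limited rate. We then show that the two platforms generate almost the same data until the accumulated squared signal reaches order $V$.

### 5.1. Hard Instances

Let $\mathcal D$ be uniform, and put $a=4\gamma$ and $\eta=a^2/(d-1)$. Draw $v$ uniformly from $\{0\}\times\{\pm\sqrt\eta\}^{d-1}$. For a tree $f$ with values $\pm1$, set
$$\theta(u)=(\varepsilon^L+a)e_1+f(u)v.$$
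The target set consists of $e_1$ and all possible values of $v/a$, and $K=|\mathcal Z|$.

Card $e_1$ is a best card, and $f(u)v/a$ has gap $\varepsilon^L$. An optimal set therefore contains a card other than $e_1$. Let $\hat z(u)$ be the first such card in the output, or any target card if there is none. Then
$$S(u)\text{ is optimal}\quad\Longrightarrow\quad f(u)\,\hat z(u)^\top v\ge a-\gamma=3a/4.\tag{3}$$

The tree is drawn independently of $v$, as follows. Let $h=\lfloor\log_2(\ell/2)\rfloor$ and $m=2^h$, so that $\ell/4<m\le\ell/2$. Call the first $M=\lfloor p/2\rfloor$ features *label features*. Among the others, fix $q=\lfloor p/(2h+2)\rfloor$ disjoint blocks of $h$ features.

Choose a block $\beta$ uniformly. Its value $u_\beta$ divides the users into $m$ cells. For each cell $c$, choose a label feature $j_c$ uniformly and independently, and put $f(u)=u_{j_c}$ on that cell. This tree has $2m\le\ell$ leaves, so Assumption 1 holds.

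Let $P$ be the resulting law. Let $Q$ be the law obtained by replacing each $f(U_t)$ with a fresh uniform sign. Write $\mathcal H_t$ for the seed and the first $t$ observations. Put
$$\mu_t=(\varepsilon^L+a)X_t^\top e_1,\qquad a_t=X_t^\top v.$$
Both have absolute value at most $1/5$.

**Definition 3** (Signal Level)**.** A policy has *signal level* $\bar w>0$ if there are variables $w_t\in[0,a^2]$, each a function of $(v,\mathcal H_{t-1},U_t)$, such that
$$\mathbb E_Q\,e^{w_t/\bar w}\le3\ \text{ for all }t,\qquad Q(w_t=a_t^2\text{ for all }t\le n)\ge0.99.$$

Every policy has signal level $a^2$. The next result gives a level that can be much smaller.

### 5.2. Limits on Learning the Tastes and the Tree

**Proposition 3** (Growth of the Signal)**.** *Consider a policy with epoch lengths $n_1,\dots,n_B$. Let $I_b$ be the mutual information under $Q$ between $v$ and the history after $b$ epochs.*

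I. *With view times, $1+I_b\le\prod_{i\le b}(1+128\eta^2n_i)$. With clicks, $I_b=0$.*

II. *The policy has signal level $400\eta(1+I_{B-1})$.*

The two kinds of feedback differ because a mixture of two click distributions is again a click distribution. It reveals nothing beyond its mean.

**Proposition 4** (The Tree Stays Hidden)**.** *There is a universal $p_0$ with the following property. Suppose that $p\ge\max\{p_0,\ell^2\}$ and that a policy has signal level $\bar w$ with $n\bar w\le10^{-6}V$. Then, with either feedback, every $\hat f:\{\pm1\}^p\to[-1,1]$ computed from $(v,\mathcal H_n)$ satisfies*
$$\mathbb E_P\langle\hat f,f\rangle_{\mathcal D}\le0.1.$$

The random block $\beta$ prevents the policy from directing an unusually good card to a particular cell. This is how the proof avoids losing a logarithm.

### 5.3. Proof of the Lower Bounds in Theorem 1

We use only that the policy serves 90% of users with probability at least $0.89$. Appendix B.1 derives the bound $n\ge0.02(d-1)^2/a^2$ from the case $f\equiv1$. If $p<p_0$, then $V$ is bounded by a universal constant. That bound then suffices, because $\Phi_B(y)\le y$.

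Now let $p\ge p_0$, and set $\hat f(u)=\operatorname{sign}(\hat z(u)^\top v)$. By (3),
$$\mathbb E_P\langle\hat f,f\rangle_{\mathcal D}\ge0.89\cdot0.8-0.11>0.1.$$
Proposition 4 therefore forces
$$n\bar w>10^{-6}V\tag{4}$$
for every signal level $\bar w$ of the policy. Taking $\bar w=a^2$ gives $n\gtrsim V/\gamma^2$. For clicks, taking $\bar w=400\eta$ gives $n\gtrsim dV/\gamma^2$, which proves part II.

For view times and finite $B$, put $x=128\eta^2n$. Let $\Psi(x)=(1+x/B)^B-1$, the inverse of $\Phi_B$. Proposition 3 and the arithmetic–geometric mean inequality give
$$1+I_{B-1}\le(1+2x/B)^{B-1}=\Psi'(2x).$$
By convexity, $x\Psi'(2x)\le\Psi(3x)$. The level in Proposition 3 thus satisfies $n\bar w\le4\Psi(3x)/\eta$.

Since $\eta\ge16\gamma^2/d$, inequality (4) implies $\Psi(3x)\ge10^{-6}y$, where $y=\gamma^2V/d$. Concavity of $\Phi_B$ gives $3x\ge10^{-6}\Phi_B(y)$, that is,
$$n\gtrsim\frac{d^2}{\gamma^4}\,\Phi_B(y).$$
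A fully adaptive policy is an $n$-epoch policy, and $\Phi_n\ge\Phi_\infty$. This covers $B=\infty$. Averaging the three lower bounds proves part I. ∎

**Remark 1.** The lower bounds also hold for guarantees that cover all users and for any smaller set of exploration cards. For $B=\infty$, they apply to the worst-case expected length of a policy with a random stopping time. Indeed, stopping such a policy at 100 times that length lowers its success probability by at most $0.01$. They therefore constrain any successful variant of AAT.

**Remark 2.** The proof of Proposition 3(I) applies unchanged to bandit phase retrieval, where $R_t=(X_t^\top v)^2+N(0,1)$. Together with (5) below, it shows that every unit vector $\hat z$ computed from $n$ observations satisfies $\mathbb E(\hat z^\top v)^2\le4\eta\exp(128\eta^2n)$. For large $d$, constant correlation with $v$ thus requires order $d^2\log d/a^4$ observations.

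## 6. Conclusion

When a hidden tree assigns users to a few tastes, the worst-case value of adaptive acquisition depends on the size of the tree and on the feedback. For small trees, and for clicks, the cost includes the product of the card dimension and the tree complexity. For large trees with Gaussian rewards, second moments lead the platform to informative cards before it knows any split.

Several questions remain. Our lower bound uses $p\ge\ell^2$ features and an exponentially large target set, and smaller instances may have different rates. Our upper bound uses freely designed cards and an exhaustive search over trees. We have also not determined the sharp dependence on $r$, $\alpha$, or $\delta$.

## Appendix A. Proofs for Section 4

### A.1. Proof of Proposition 1

Let $\Omega$ be the initial Gaussian matrix. Let $Y_0$ consist of the columns of $\Omega(F^\top\Omega)^{-1}$ that correspond to $F_1$. Then $F_1^\top Y_0=I$ and $F_2^\top Y_0=0$. The matrix $F^\top\Omega$ is standard Gaussian of size $r\times r$, and $\mathbb E\|\Omega\|^2\le dr$. Hence $\|Y_0\|\le C_0\sqrt d$ except with probability $\delta/6$, for some $C_0=C_0(r,\delta)$. Condition on such an $\Omega$.

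Write the estimate of $\Sigma A_j$ as $\Sigma A_j+G_j$. The conditional fourth moment of a reward is at most 10. So (1) gives, conditionally on earlier epochs,
$$\mathbb E\|G_j\|^2\le\frac{40rd^2}{n_{\rm pow}},\qquad\mathbb E\|F^\top G_j\|^2\le\frac{40r^2d}{n_{\rm pow}}.$$

Given $Y_j=A_jT_j$, put $\zeta_j=\|F^\top G_j\|\,\|Y_j\|/\lambda$. If $\sum_{i\le j}\zeta_i>1/2$, declare failure and set all later $Y_i$ to zero. Otherwise, the matrix
$$D_j=F_1^\top(\Sigma A_j+G_j)T_j=F_1^\top\Sigma F_1+F_1^\top G_jT_j$$
has smallest singular value at least $\lambda(1-\zeta_j)$. Define
$$Y_{j+1}=(\Sigma A_j+G_j)T_jD_j^{-1}.$$
Its columns lie in the span of $A_{j+1}$, and $F_1^\top Y_{j+1}=I$. The eigenvalues on $F_2$ are below $\lambda$, so
$$1+\|F_2^\top Y_{j+1}\|\le1+\frac{\|F_2^\top Y_j\|+\zeta_j}{1-\zeta_j}=\frac{1+\|F_2^\top Y_j\|}{1-\zeta_j}.$$
Before failure, $\prod_i(1-\zeta_i)\ge1/2$, and hence $\|F_2^\top Y_{j+1}\|\le1$. The component of $Y_{j+1}$ orthogonal to $F$ comes only from $G_j$. Therefore
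$$\|Y_{j+1}\|\le2+2\|G_j\|\,\|Y_j\|/\lambda.$$
This inequality also holds after failure.

For large $C_1$, the conditional mean of $2\|G_j\|/\lambda$ is at most $1/(2\sqrt\kappa)$. By induction,
$$\mathbb E\|Y_j\|\le4+C_0\sqrt d\,(2\sqrt\kappa)^{-j}.$$
Since $J\le2\sqrt d$, we obtain, for large $C_1$,
$$\mathbb E\sum_{j<J}\zeta_j\le\sqrt{\frac{40r^2}{C_1d}}\;(8+2C_0)\sqrt d\le\frac\delta{12}.$$
By Markov's inequality, failure has probability at most $\delta/6$. So does the event $\|Y_J\|>\omega$, again for large $C_1$. Take $Y=Y_J$. When $J=0$, the argument uses no rewards and so also applies to clicks. ∎

### A.2. Proof of Proposition 2

Choose a net point $g_0$ with $\|g-g_0\|_{\mathcal D}\le s$. For another net point $g'$, put $b_0=(g-g_0)(U)$ and $b=(g-g')(U)$. Both lie in $[-2,2]$. With either feedback, the noise is conditionally 1-sub-Gaussian. Hence
$$\mathbb E\Big[e^{[(R-g_0(U))^2-(R-g'(U))^2]/8}\,\Big|\,U\Big]\le e^{3b_0^2/16-b^2/16}\le1+\frac{3b_0^2}8-\frac{b^2}{32}.$$
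Suppose that $\|g-g'\|_{\mathcal D}\ge js$ with $j\ge8$. Then $g'$ fits $n$ observations at least as well as $g_0$ with probability at most $\exp(-ns^2j^2/64)$.

The class $\mathcal G$ lies in at most $(4p)^\ell$ subspaces of dimension at most $\ell$. Comparing volumes in each subspace shows that at most $(4p)^\ell(2j+3)^\ell$ net points lie within $(j+1)s$ of $g$. The failure probability is thus at most
$$\sum_{j\ge8}(4p)^\ell(2j+3)^\ell e^{-ns^2j^2/64},$$
which is at most $\delta/(4r)$ when $ns^2\ge CV$. ∎

## Appendix B. Proofs for Section 5

### B.1. Preliminaries

**Information inequalities.** For fixed $\|x\|\le1$, the variable $x^\top v$ is sub-Gaussian with variance parameter $\eta$. In particular, $\mathbb E\exp((x^\top v)^2/(4\eta))\le\sqrt2$. The Donsker–Varadhan inequality gives
$$\mathbb E\varphi(v,X)\le I(v;X)+\log\sup_x\mathbb E e^{\varphi(v,x)}.$$
For any random $X$ in the unit ball, it follows that
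$$\mathbb E X^\top v\le\sqrt{2\eta I(v;X)},\qquad\mathbb E(X^\top v)^2\le4\eta\big(I(v;X)+\log\sqrt2\big).\tag{5}$$

Let $v^i$ be $v$ with coordinate $i$ negated, and let $\mathcal L_v$ be the law of a history $\mathcal H$ given $v$. Then
$$I(v;\mathcal H)\le\sum_iI(v_i;\mathcal H\mid v_{-i})\le\frac12\sum_i\mathbb E\,\mathrm{KL}(\mathcal L_v\|\mathcal L_{v^i}).\tag{6}$$
The first step uses the chain rule and the independence of the coordinates. The second uses the convexity of relative entropy.

**The homogeneous bound.** Let $\nu_\mu$ be the reward law with mean $\mu$. With either feedback, $\mathrm{KL}(\nu_\mu\|\nu_{\mu'})\le2(\mu-\mu')^2$ for $|\mu|,|\mu'|\le2/5$. When $f\equiv1$, inequality (6) and the chain rule therefore give $I(v;\mathcal H_n)\le4n\eta$.

For an independent user $U$, the set $S(U)$ is optimal with probability at least $0.8$. By (3), $\mathbb E\,\hat z(U)^\top v\ge0.4a$. Now (5) yields $n\ge0.02(d-1)^2/a^2$.

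**Mixtures.** Let $\bar\nu_{\mu,b}=(\nu_{\mu+b}+\nu_{\mu-b})/2$ for $|\mu|,|b|\le1/5$. Then
$$\frac{d\nu_{\mu\pm b}}{d\bar\nu_{\mu,b}}=1\pm\tau,\qquad|\tau|<1,\qquad\mathbb E\tau=0,\qquad\mathbb E\tau^2\le2b^2,\tag{7}$$
where the expectations are under the mixture. For view times, $\tau=\tanh(b(R-\mu))$. For clicks, $\tau=bR/(1+\mu R)$.

For view times, we also have
$$\mathrm{KL}(\bar\nu_{\mu,b}\|\bar\nu_{\mu,b'})\le2(b^2-b'^2)^2.\tag{8}$$
To see this, translate to $\mu=0$. The density of $\bar\nu_{0,b}$ relative to $N(0,1)$ is
$$e^{-b^2/2}\cosh(bR)=\sum_{k\ge0}\frac{b^{2k}\mathrm{He}_{2k}(R)}{(2k)!},$$
and it is at least $e^{-1/2}$. By orthogonality of the Hermite polynomials, the chi-squared divergence is at most
$$e^{1/2}\sum_{k\ge1}\frac{(b^{2k}-b'^{2k})^2}{(2k)!}\le e^{1/2}(b^2-b'^2)^2\sum_{k\ge1}\frac{k^2}{(2k)!}\le2(b^2-b'^2)^2.$$

### B.2. Proof of Proposition 3

All expectations are under $Q$, where the conditional law of $R_t$ is $\bar\nu_{\mu_t,a_t}$.

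*Part I.* For clicks, this law equals $\nu_{\mu_t}$, so the history is independent of $v$. For view times, note that
$$\big(a_t^2-(X_t^\top v^i)^2\big)^2=16X_{t,i}^2v_i^2(a_t-X_{t,i}v_i)^2\le32\eta X_{t,i}^2(a_t^2+\eta).$$
Inequalities (6) and (8) and the chain rule give
$$I_b\le32\eta\sum_{t\le n_1+\dots+n_b}(\mathbb Ea_t^2+\eta).$$
A card in epoch $i$ is conditionally independent of $v$ given the history at the start of that epoch. So (5) gives $\mathbb Ea_t^2+\eta\le4\eta(1+I_{i-1})$. Hence
$$I_b\le128\eta^2\sum_{i\le b}n_i(1+I_{i-1}).$$
Induction from $I_0=0$ proves the claim.

*Part II.* Let $\Pi_b$ be the ratio of the posterior to the prior probability of the realized $v$ after $b$ epochs. Given $v$, the sequence $1/\Pi_b$ is a likelihood ratio martingale with mean one. Thus $\log\Pi_b$ is a submartingale with mean $I_b$, and its negative part has mean at most one.

Put $\Lambda=100(1+I_{B-1})$. Doob's inequality gives
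$$Q\Big(\max_{b<B}\log\Pi_b>\Lambda\Big)\le0.01.$$
For $t$ in epoch $b$, define $w_t=a_t^2\,\mathbf 1\{\Pi_{b-1}\le e^\Lambda\}$. Changing measure from the posterior to the prior gives
$$\mathbb Ee^{w_t/(4\eta)}\le1+\sqrt2\,e^\Lambda\le3^\Lambda.$$
By Jensen's inequality, $\mathbb Ee^{w_t/(4\eta\Lambda)}\le3$. ∎

### B.3. Proof of Proposition 4

Expectations are under $Q$ unless marked otherwise. The notation $o(1)$ refers to $p\to\infty$, uniformly in all other parameters. Let $c_t$ be the cell of $U_t$, and define
$$E_{c,t}=2\sum_{s\le t}a_s^2\,\mathbf 1\{c_s=c\}.$$

**Step 1: No cell receives much signal.** Let $w_t(u)$ be the value that $w_t$ would take if $U_t=u$, given $(v,\mathcal H_{t-1})$. Put $W=\sum_{t\le n}w_t(\cdot)$. Definition 3 gives $\mathbb Ew_t^2\le9\bar w^2$, so $\mathbb E\|W\|_{\mathcal D}\le3n\bar w$. Hence $\|W\|_{\mathcal D}\le300n\bar w$ with probability at least $0.99$.

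Let $W_\beta(c)$ be the average of $W$ over $\{u:u_\beta=c\}$, and let $\bar W$ be its overall average. The blocks are disjoint, so the functions $W_\beta(u_\beta)-\bar W$ are projections of $W$ on mutually orthogonal subspaces. Therefore
$$\sum_\beta\frac1m\sum_c\big(W_\beta(c)-\bar W\big)^2\le\|W\|_{\mathcal D}^2.$$
Since $\bar W\le\|W\|_{\mathcal D}$, at most $m$ blocks have a cell with $W_\beta(c)>2\|W\|_{\mathcal D}$. Under $Q$, the chosen block is independent of $W$. It avoids these blocks with probability at least $1-m/q=1-o(1)$.

The conditional means of $w_t\mathbf 1\{c_t=c\}$ given $(v,\beta,\mathcal H_{t-1})$ sum to $W_\beta(c)/m$. Using $w_t\le a^2$ and $e^x\le1+2x$ on $[0,1]$, successive conditioning gives
$$\mathbb E\exp\Big(a^{-2}\Big[\sum_tw_t\mathbf 1\{c_t=c\}-\frac{2W_\beta(c)}m\Big]\Big)\le1.$$
With probability at least $0.99$, the bracket is therefore at most $a^2\log(100m)$ in every cell.

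Recall that $a^2\le0.04$, $m\le\sqrt p$, and $n\bar w/m\le4\cdot10^{-6}\log p$. Combining these events, with probability at least $0.97-o(1)$ we have $w_t=a_t^2$ for all $t$ and, for large $p$,
$$\max_cE_{c,n}\le\frac{2400\,n\bar w}m+0.08\log(100m)\le0.1\log p.\tag{9}$$

**Step 2: Likelihood ratios.** Let $\tau_t$ be the variable in (7) for impression $t$. Define
$$L_{c,j,t}=\prod_{s\le t:\,c_s=c}(1+U_{s,j}\tau_s),\qquad L_{c,t}=\frac1M\sum_{j\le M}L_{c,j,t},\qquad L_t=\prod_cL_{c,t}.$$
Then $L_t$ is the density of $P$ relative to $Q$ on $(v,\beta,\mathcal H_t)$. Also put
$$\Gamma_{c,t}=\frac1M\sum_jL_{c,j,t}^2,\qquad g_t=\frac1M\sum_jL_{c_t,j,t-1}U_{t,j}.$$
We use three facts.

- At time $t$, only the factor $L_{c_t,t}$ changes. Its increment is $\tau_tg_t$, and $|g_t|\le L_{c_t,t-1}$.
- By (7), $\Gamma_{c,t}e^{-E_{c,t}}$ is a supermartingale that starts at one.
- The label features are independent signs and are independent of $c_t$. So $\mathbb E[g_t^2\mid v,\beta,\mathcal H_{t-1}]=\sum_c\Gamma_{c,t-1}/(mM)$.

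**Step 3: The likelihood ratio stays near one.** Let $\chi_0=1$. Let $\chi_t$ indicate that the following hold for every $s\le t$:
$$w_s=a_s^2,\qquad\max_cE_{c,s}\le0.1\log p,\qquad\max_c|L_{c,s-1}-1|\le\tfrac12,\qquad L_{s-1}\le2.$$
This indicator is nonincreasing and is determined before $R_t$ is drawn. Step 2 gives
$$\mathbb E\chi_t\Gamma_{c,t}\le p^{0.1},\qquad\mathbb E\chi_{t-1}g_t^2\le p^{0.1}/M.\tag{10}$$
Definition 3 gives $\mathbb E(w_t-\bar w\log p)_+\le3\bar w/p$. Also, $g_t^2\le9/4$ when $\chi_t=1$. Splitting $w_t$ at $\bar w\log p$ yields
$$\Upsilon:=\sum_t\mathbb E\chi_t\tau_t^2g_t^2\le2\sum_t\mathbb E\chi_tw_tg_t^2\le2n\bar w\Big(\frac{p^{0.1}\log p}M+\frac7p\Big).$$
Since $n\bar w\le\sqrt p\log p$, we have $\Upsilon=o(1)$.

Let $\sigma=\sum_{t=1}^n\chi_t$. Martingale increments are orthogonal, and $L_{t-1}/L_{c_t,t-1}\le4$ when $\chi_t=1$. Hence
$$\sum_c\mathbb E(L_{c,\sigma}-1)^2=\Upsilon,\qquad\mathbb E(L_\sigma-1)^2\le16\Upsilon.$$
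With probability $1-o(1)$, we thus have $\max_c|L_{c,\sigma}-1|\le1/2$ and $|L_\sigma-1|\le0.01$. If the event of Step 1 also holds, none of the four conditions can fail at time $\sigma+1$, so $\sigma=n$.

Consequently, the event
$$\mathcal E=\Big\{\chi_n=1,\ \ \min_cL_{c,n}\ge\tfrac12,\ \ |L_n-1|\le0.01\Big\}$$
has $Q(\mathcal E)\ge0.97-o(1)$. For large $p$, it follows that $P(\mathcal E)\ge0.99\,Q(\mathcal E)\ge0.95$.

**Step 4: The posterior mean is small.** Under $P$, given $(v,\beta,\mathcal H_n)$, the probability that $j_c=j$ is $L_{c,j,n}/(ML_{c,n})$. The posterior mean $\bar f$ of $f$ therefore satisfies
$$\|\bar f\|_{\mathcal D}^2=\frac1m\sum_c\frac{\Gamma_{c,n}}{ML_{c,n}^2}.$$
By (10) and the definition of $\mathcal E$,
$$\mathbb E_P\big[\mathbf 1_{\mathcal E}\|\bar f\|_{\mathcal D}^2\big]\le4.04\,p^{0.1}/M=o(1).$$
Finally,
$$\mathbb E_P\langle\hat f,f\rangle_{\mathcal D}=\mathbb E_P\langle\hat f,\bar f\rangle_{\mathcal D}\le P(\mathcal E^c)+o(1)\le0.1$$
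once $p$ exceeds a universal constant. ∎
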